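# How Many Voters Does It Take for Reasonable Voting Rules to Agree?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Thurstone–Mosteller and Plackett–Luce processes, all anonymous, neutral, monotonic voting rules select the best alternative, provided the electorate is infinite. We ask how large a finite electorate must be. For $m$ alternatives with bounded mode utilities, the answer is $m!$, up to exponential factors. From order $\log m$ voters up to that threshold, with high probability *every* alternative, even the worst, is the unique winner of some such rule. For a rule fixed in advance we prove a tight guarantee: an inferior alternative displaces a better one at most as often as a single voter prefers it. A fixed rule can also find the best alternative far less often than a uniform lottery does.

## 1 Introduction

Suppose a machine must choose among $m$ courses of action on behalf of people who rank them differently. Voting is a natural method, but someone has to pick the voting rule, and that choice may settle the outcome.

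In their work on automated ethical decisions, Noothigattu et al. [12] found a way around this difficulty. They model society's preferences as a Thurstone–Mosteller (TM) or Plackett–Luce (PL) permutation process. They then prove that an alternative of maximum mode utility is selected by every anonymous, neutral, monotonic rule. We call such rules *admissible*.

Their theorem applies the rule to the distribution over rankings itself, which amounts to having infinitely many voters. The people described by that distribution are finitely many. There are 1.3 million in the Moral Machine dataset, and a few dozen, facing hundreds of alternatives, in a food donation system discussed in [12]. Even if the model is exactly right, how many voters are needed before the choice of rule stops mattering?

Borda count needs only logarithmically many, and one might expect the axioms to enforce something comparable. They do not. For $N$ independent voters we prove the following.

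**I. Total disagreement.** If the mode utilities are bounded and $C\ln m\le N\le m!/C^m$, then with high probability each alternative is the unique winner of some admissible rule.

**II. Total agreement.** If instead $N\ge C^m m!/\Delta^2$, where $\Delta$ is the lead of the best alternative, then with high probability all admissible rules select it.

**III. A one-voter guarantee.** A fixed admissible rule selects $b$ and rejects a better alternative $a$ with at most the probability that one voter prefers $b$ to $a$. An explicit polynomial-time rule essentially attains this bound, even with $m!/C^m$ voters.

**IV. Worse than a lottery.** For suitable bounded mode utilities and just as many voters, a fixed polynomial-time admissible rule selects the best alternative with probability $m^{-\Omega(\log m)}$.

Section 4 proves I and II. The main idea is that an alternative's Borda score can be adjusted by a Lipschitz function of how the *other* alternatives are ranked, without losing monotonicity. Section 5 proves III and IV. There, the rankings of weak alternatives serve as name tags that let an anonymous rule single out individual voters.

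## 2 Related Work

The closest result is the jury theorem of Kalai and Mossel [10], which builds on Friedgut and Kalai [8]. When each ballot names one alternative, they show that every neutral, monotone, voter-symmetric rule selects the most popular alternative with high probability, once its lead exceeds a constant depending on $m$ times $\log\log N/\log N$. Their argument starts from the fact that this alternative wins with probability at least $1/m$. By IV, even this starting point fails for ranked ballots.

Caragiannis et al. [3] study how many Mallows ballots particular rules need to recover a true ranking. The answers range from logarithmic, for rules consistent with pairwise majorities, to exponential, for plurality. For the related task of predicting the winner of an election with a large margin, Dey [4] gives an upper bound of roughly $(m!)^2$ samples for all homogeneous rules. We know of no earlier factorial lower bound for admissible rules.

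Saari [13] constructs profiles on which positional rules disagree wildly. Our profiles are typical samples from a model designed to produce consensus. Bartholdi et al. [2] obtain decisive coalitions of size about $\sqrt N$ by weakening anonymity. Our rules keep full anonymity and still leave the final choice to one voter.

We borrow several tools. The distance in Section 4 is the isomorphic Spearman distance of Faliszewski et al. [6], and defining rules through distances between profiles is the theme of distance rationalization [5]. A score term that depends only on the others is reminiscent of Groves mechanisms [9]. Section 5 uses the biased Erdős–Ko–Rado theorem [1, 7] and Maekawa's grid quorums [11]. The rarity of symmetric profiles, and symmetry breaking by canonical relabeling, appear in work of Xia [14, 15].

## 3 Preliminaries

We follow the terminology of [12]. Let $A$ be a set of $m$ alternatives. A *ranking* is a bijection $\sigma:A\to[m]$, where smaller positions are better. An *anonymous preference profile* $\pi$ is a distribution over rankings. We write $\pi|_D$ for its restriction to $D\subseteq A$, and $\sigma_{-x},\pi_{-x}$ for restrictions to $A\setminus\{x\}$. An *anonymous social choice correspondence* (SCC) maps each profile, over any finite set of alternatives, to a nonempty set of winners.

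A profile $\pi'$ arises from $\pi$ by *pushing $c$ upwards* if there are jointly distributed $\sigma\sim\pi$ and $\sigma'\sim\pi'$ with $\sigma'_{-c}=\sigma_{-c}$ and $\sigma'(c)\le\sigma(c)$. An SCC $f$ is *monotonic* if, in this situation,
$$c\in f(\pi)\quad\Longrightarrow\quad c\in f(\pi')\subseteq f(\pi).$$
It is *neutral* if it commutes with renaming the alternatives. An anonymous SCC with both properties is *admissible*.

Let $\sigma^{ab}$ be $\sigma$ with $a$ and $b$ exchanged. Alternative $a$ *swap-dominates* $b$ in $\pi$ if $\pi(\sigma)\ge\pi(\sigma^{ab})$ whenever $a\succ_\sigma b$. In that case, an admissible SCC that selects $b$ also selects $a$ [12, Lemma 4.4]. An SCC is *strongly SwD-efficient* if it rejects $b$ whenever the dominance is one-sided, and selects both or neither whenever it is mutual.

In the TM and PL processes, $\Pi(A)$ is the distribution of the ranking by decreasing utility $U_x=\mu_x+\xi_x$. The noise terms $\xi_x$ are independent with a common density $g$. This is the $\mathcal N(0,\frac12)$ density for TM and, after rescaling, the standard Gumbel density for PL. The *sampled profile* $\hat\pi$ is the empirical distribution of $N$ independent rankings $\sigma_1,\dots,\sigma_N\sim\Pi(A)$.

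The process is *$M$-bounded* if all mode utilities $\mu_x$ lie in $[0,M]$. We then use three positive constants that do not depend on $m$:

- $K=1+Mg(0)$;
- $\lambda$, the minimum of $g$ on $[-M,1]$, so that each $U_x$ has density at least $\lambda$ on $[0,1]$;
- $h$, the minimum on $[-M,M]$ of the density of the difference of two noise terms.

Finally, for $D\subseteq A$ let
$$s^D_\pi(x)=\sum_{y\in D\setminus\{x\}}\Pr_{\sigma\sim\pi}[x\succ_\sigma y].$$
The Borda score is $s_\pi=s^A_\pi$.

**Lemma 3.1.** *Let $\Pi$ be an $M$-bounded TM or PL process and let $D\subseteq A$.*

1. *Each ranking has probability at most $K^{|D|}/|D|!$ under $\Pi(D)$.*
2. *Suppose $\mu_x\ge\mu_y+\gamma$ with $\gamma>0$, and either $x\notin D$ or $D=A$. Then $\mathbb E[s^D_{\hat\pi}(x)-s^D_{\hat\pi}(y)]\ge(|D|-2)h\gamma$.*

*Proof.* Since $g$ is unimodal with mode $0$, the envelope $g^*(u)=\max_{\mu\in[0,M]}g(u-\mu)$ has integral $K$. The probability of a ranking is at most the integral of $\prod_{z\in D}g^*(u_z)$ over the corresponding region. By symmetry, that integral is $K^{|D|}/|D|!$.

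For part 2, each $z\in D\setminus\{x,y\}$ contributes $\Pr[U_x>U_z]-\Pr[U_y>U_z]\ge h\gamma$. The comparison of $x$ with $y$ contributes a nonnegative amount. ∎

## 4 Agreement on Sampled Profiles

We first locate the electorate size at which the axioms begin to constrain the winner.

**Theorem 4.1.** *For every $M$ there are $C$ and $m_0$ such that the following holds for every $M$-bounded TM or PL process on $m\ge m_0$ alternatives.*

1. *Let $C\ln m\le N\le m!/C^m$. With probability at least $1-e^{-N/C}$, for every $b\in A$ there is an admissible, strongly SwD-efficient SCC $f$ with $f(\hat\pi)=\{b\}$.*
2. *Let $\Delta>0$, suppose $\mu_a\ge\mu_b+\Delta$ for all $b\ne a$, and let $N\ge C^m m!/\Delta^2$. With probability at least $1-e^{-m}$, every admissible SCC selects $a$ in $\hat\pi$.*

By comparison, Lemma 3.1 and Hoeffding's inequality show that Borda count finds $a$ with $O(\Delta^{-2}\log m)$ voters. So the disagreement in part 1 persists long after the ballots have identified the best alternative. The stability requirement of [12] does not remove it, since strongly SwD-efficient SCCs are stable under TM and PL [12, Theorem 4.20].

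The logarithmic lower limit is also of the right order. Split $A$ into $\lfloor m/2\rfloor$ pairs. The voters are unanimous on each pair, independently, with probability at least $2^{1-N}$. Hence for $N\le\frac12\log_2m$ some alternative is swap-dominated with high probability, and it cannot be a unique winner.

We prove the two parts in turn.

### 4.1 Small Electorates

For rankings $\tau,\tau'$ of the same set, let $\delta(\tau,\tau')=\frac12\sum_y|\tau(y)-\tau'(y)|$. The positive differences $\tau(y)-\tau'(y)$ sum to $\delta(\tau,\tau')$, and the negative ones sum to $-\delta(\tau,\tau')$. So for every set $Y$ of alternatives,
$$\Big|\sum_{y\in Y}\big(\tau(y)-\tau'(y)\big)\Big|\le\delta(\tau,\tau').\tag{1}$$

For profiles $\rho,\rho'$ over sets of equal size, define
$$d(\rho,\rho')=\min\ \mathbb E\,\delta(\tau,\varphi\tau').$$
The minimum is over all joint distributions of $\tau\sim\rho$ and $\tau'\sim\rho'$, and all bijections $\varphi$ from the second set to the first. Here $\varphi\tau'$ is $\tau'$ with each $y$ renamed $\varphi(y)$. The function $d$ is a pseudometric, and it ignores the names of the alternatives.

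**Definition 4.2.** Let $\rho$ be a profile over $m-1$ alternatives. On profiles over $m$ alternatives, the *penalized Borda* SCC $f_\rho$ selects the maximizers of
$$\operatorname{score}_\pi(x)=s_\pi(x)-d(\pi_{-x},\rho).$$
On all other profiles it is Borda count.

This score is continuous in the profile. Raising an alternative may reduce its rivals' penalties, but never by more than it gains itself.

**Lemma 4.3.** *Every penalized Borda SCC is admissible and strongly SwD-efficient.*

*Proof.* Neutrality is immediate. Let $\pi'$ arise by pushing $c$ upwards. Let $\varepsilon_x$ be the fraction of voters for whom $c$ overtakes $x$, and let $\varepsilon=\sum_x\varepsilon_x$.

The Borda score of $c$ rises by $\varepsilon$, and its penalty is unchanged. For $x\ne c$, the Borda score falls by $\varepsilon_x$. The penalty of $x$ falls by at most $d(\pi_{-x},\pi'_{-x})\le\varepsilon-\varepsilon_x$. Therefore
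$$\operatorname{score}(c)-\operatorname{score}(x)\ \text{ rises by at least }2\varepsilon_x.\tag{2}$$
The same holds for plain Borda count. Monotonicity follows.

Now let $a$ swap-dominate $b$ in $\pi$. If the dominance is mutual, then $\pi$ is invariant under exchanging $a$ and $b$, and neutrality applies. Otherwise the excess weights $\pi(\sigma)-\pi(\sigma^{ab})$, over rankings with $a\succ_\sigma b$, have a positive sum.

In these excess ballots, push $b$ up to just above $a$, and then push $a$ down to the former position of $b$. By (2), the first step strictly increases $\operatorname{score}(b)-\operatorname{score}(a)$, and the second does not decrease it. The result is $\pi$ with $a$ and $b$ exchanged, so the difference ends at the negative of its initial value. It was therefore negative initially, and $b\notin f_\rho(\pi)$. ∎

To elect $b$ we will take $\rho=\hat\pi_{-b}$, so we need $\hat\pi_{-x}$ to be far from $\hat\pi_{-b}$ for every other $x$. The obvious way to transform the latter into the former is to move $x$ to the place of $b$ in each ballot and rename it. The next lemma says that, below the factorial threshold, no rematching of voters or renaming of alternatives is much cheaper.

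**Lemma 4.4.** *Fix $M$ and $\kappa\in(0,1)$. Let the process be $M$-bounded, let $m$ be sufficiently large, and let $N\le m!/(512K)^m$. With probability at least $1-(m2^{-\kappa N/6})^m$, all distinct $x,b\in A$ satisfy*
$$d(\hat\pi_{-x},\hat\pi_{-b})\ge\frac1N\sum_{i=1}^N|\sigma_i(x)-\sigma_i(b)|-2\kappa m.$$

*Proof.* Fix $x$, $b$ and a bijection $\varphi:A\setminus\{b\}\to A\setminus\{x\}$. Extend it to a permutation of $A$ by setting $\varphi(b)=x$, and let $r$ be the number of alternatives it moves. Put
$$\delta_{ij}=\delta\big((\sigma_i)_{-x},\ \varphi(\sigma_j)_{-b}\big).$$
Call $j$ a *witness* for $i$ if $\delta_{ij}\le m$ and either $j\ne i$ or $r>\kappa m$.

*Voters without a witness.* If $i$ has no witness, we claim that
$$\delta_{ij}\ge|\sigma_i(x)-\sigma_i(b)|-\kappa m\quad\text{for all }j.\tag{3}$$
Unless $j=i$ and $r\le\kappa m$, we have $\delta_{ij}>m$ and the claim is clear. In the remaining case, follow the cycle of $\varphi$ from $y_0=x$ through $y_n=\varphi(y_{n-1})$ to $y_\ell=b$, where $\ell<r$.

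For $1\le n\le\ell$, the two rankings compared in $\delta_{ii}$ place $y_n$ at positions $(\sigma_i)_{-x}(y_n)$ and $(\sigma_i)_{-b}(y_{n-1})$. Deleting an alternative reduces each position by $0$ or $1$. The difference of these two positions is therefore within $1$ of $\sigma_i(y_n)-\sigma_i(y_{n-1})$. Summing over $n$ gives a number within $\ell$ of $\sigma_i(b)-\sigma_i(x)$, so (1) yields (3).

*The chance of having a witness.* The number of vectors in $\mathbb Z^m$ with $\ell_1$-norm at most $4m$ is at most $2^m\binom{5m}{m}\le64^m$. So for $j\ne i$ and any fixed $\sigma_j$, at most $64^m$ values of $(\sigma_i)_{-x}$ give $\delta_{ij}\le m$. Fix the ballots of any set of other voters. By Lemma 3.1, one of them is a witness for $i$ with probability at most
$$N\cdot64^m\cdot\frac{mK^m}{m!}\le m8^{-m}\le2^{-m-1}.$$

Next suppose $i$ is its own witness, so that $r>\kappa m$. The permutation $\psi=\sigma_i\circ\varphi\circ\sigma_i^{-1}$ of $[m]$ satisfies
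$$\sum_{n=1}^m|\psi(n)-n|=\sum_{y\in A}|\sigma_i(\varphi(y))-\sigma_i(y)|\le m+(2\delta_{ii}+m)\le4m,$$
where the first $m$ accounts for $y=b$. Hence there are at most $64^m$ possibilities for $\psi$.

Each $\psi$ arises from at most as many rankings $\sigma_i$ as there are permutations commuting with $\varphi$. Such a permutation permutes the fixed points of $\varphi$. On each of the at most $r/2$ other cycles, it is determined by the image of one point. So there are at most $(m-r)!\,r^{r/2}$ of them, and $i$ is its own witness with probability at most
$$(64K)^m\frac{(m-r)!\,r^{r/2}}{m!}\le(64K)^m\frac{r^{r/2}}{r!}\le(64K)^m\Big(\frac{e}{\sqrt{\kappa m}}\Big)^{\kappa m}\le2^{-m-1}$$
for large $m$.

*Few voters have a witness.* Suppose more than $\kappa N$ voters have one. Join each of them to one of its witnesses, omitting loops. Every subgraph of the resulting graph has no more edges than vertices, so the graph is 3-colorable. Some color class therefore contains a set $I$ of more than $\kappa N/3$ voters, each of whom is its own witness or has a witness outside $I$.

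Fix $I$ and condition on the ballots outside it. These events are then independent across $i\in I$, and each has probability at most $2^{-m}$. A union bound over $I$ gives probability at most $2^{N-\kappa mN/3}\le2^{-\kappa mN/6}$.

There are at most $m\cdot m!\le m^m$ choices of $(x,b,\varphi)$. So, with the stated probability, at most $\kappa N$ voters have a witness under each choice. By Birkhoff's theorem, the minimum defining $d$ is attained by a one-to-one matching of voters. Apply (3) to the voters without a witness, and $\delta_{ij}\ge0\ge|\sigma_i(x)-\sigma_i(b)|-m$ to the others. Averaging proves the lemma. ∎

*Proof of Theorem 4.1, part 1.* Let $\kappa=\lambda^3/24$. Any three utilities fall in $[0,1]$ in a prescribed order with probability at least $\lambda^3/6$. For $m\ge4$ and $x\ne b$, it follows that
$$\mathbb E\big(\sigma_i(x)-\sigma_i(b)\big)^+\ge\sum_{y\ne x,b}\Pr[U_b>U_y>U_x]\ge2\kappa m.$$
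By Hoeffding's inequality, except with probability $m^2e^{-2\kappa^2N}$, the average of $(\sigma_i(x)-\sigma_i(b))^+$ over the voters exceeds $\kappa m$ for all $x\ne b$. Since $|z|=-z+2z^+$, we then have
$$\frac1N\sum_i|\sigma_i(x)-\sigma_i(b)|>s_{\hat\pi}(x)-s_{\hat\pi}(b)+2\kappa m.$$
Together with Lemma 4.4, this gives $d(\hat\pi_{-x},\hat\pi_{-b})>s_{\hat\pi}(x)-s_{\hat\pi}(b)$ for all $x\ne b$.

Given $b$, take $\rho=\hat\pi_{-b}$. Then $b$ has score $s_{\hat\pi}(b)$ and every other alternative has a smaller score. Thus $f_\rho(\hat\pi)=\{b\}$, and Lemma 4.3 supplies the axioms.

The failure probability is at most $m^2e^{-2\kappa^2N}+(m2^{-\kappa N/6})^m$. Because $m\le e^{N/C}$, this is at most $e^{-N/C}$ for large $C$. ∎

### 4.2 Large Electorates

Above the threshold, swap dominance survives sampling.

*Proof of Theorem 4.1, part 2.* Fix $b\ne a$ and a ranking $\sigma$ with $a\succ_\sigma b$. Let $p$ and $p'$ be the probabilities of $\sigma$ and $\sigma^{ab}$ under $\Pi(A)$. Then $p-p'$ is the integral, over utility vectors ordered by $\sigma$, of
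$$\big[g(u_a-\mu_a)g(u_b-\mu_b)-g(u_b-\mu_a)g(u_a-\mu_b)\big]\prod_{y\ne a,b}g(u_y-\mu_y).$$
The logarithm of the ratio of the two terms in brackets is
$$-\int_{u_b}^{u_a}\int_{\mu_b}^{\mu_a}(\ln g)''(u-\mu)\,d\mu\,du.$$
For both processes, $(\ln g)''$ is negative everywhere and at most $-1/e$ on $[-M,1]$. The integrand for $p-p'$ is therefore nonnegative, and on $[0,1]^m$ it is at least $\lambda^m\Delta(u_a-u_b)/e$.

The part of this cube ordered by $\sigma$ has volume $1/m!$, and the mean of $u_a-u_b$ on it is at least $1/(m+1)$. Hence $p-p'\ge\lambda^m\Delta/(e\,(m+1)!)$. By Lemma 3.1,
$$N\big(\sqrt p-\sqrt{p'}\big)^2\ge\frac{N(p-p')^2}{4p}\ge\frac{(C\lambda^2/K)^m}{4e^2(m+1)^2}\ge2m^2$$
for large $C$.

Let $Z$ be the number of ballots equal to $\sigma^{ab}$ minus the number equal to $\sigma$. Markov's inequality gives
$$\Pr[Z\ge0]\le\mathbb E\,(p/p')^{Z/2}=\Big(1-\big(\sqrt p-\sqrt{p'}\big)^2\Big)^N\le e^{-2m^2}.$$
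There are at most $m\cdot m!\le e^{m^2}$ choices of $(b,\sigma)$. So with probability at least $1-e^{-m}$, alternative $a$ swap-dominates every other alternative in $\hat\pi$. Each admissible SCC selects something, and therefore selects $a$. ∎

## 5 Accuracy of a Fixed Rule

The rules of Section 4 are chosen after the ballots are cast. We now ask what is gained by committing to a rule beforehand.

### 5.1 The One-Voter Guarantee

The following bound holds for all $m$ and $N$, and for arbitrary mode utilities.

**Theorem 5.1.** *Let $\Pi$ be a TM or PL process, let $\mu_a\ge\mu_b$, and let $f$ be admissible. Then*
$$\Pr[\,b\in f(\hat\pi)\text{ and }a\notin f(\hat\pi)\,]\le\Pr[U_b>U_a].$$

We use the biased Erdős–Ko–Rado theorem [1, 7]. Let $p\le\frac12$, and let $\mathcal F$ be a family of nonempty, pairwise intersecting subsets of $[N]$. The theorem states that a random set, containing each element independently with probability $p$, lies in $\mathcal F$ with probability at most $p$. A coupling reduces our problem to this statement.

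**Lemma 5.2.** *Let $a\ne b$ and $\mu_a\ge\mu_b$. There are jointly distributed pairs $(\alpha,\beta)$ and $(\alpha',\beta')$, with the laws of $(U_a,U_b)$ given $U_a>U_b$ and given $U_a<U_b$ respectively, such that $\beta\le\alpha'<\beta'\le\alpha$.*

*Proof.* *TM process.* The sum $U_a+U_b$ is independent of the difference $U_a-U_b\sim\mathcal N(\Delta,1)$, where $\Delta=\mu_a-\mu_b$. Under the two conditions, $|U_a-U_b|$ has densities proportional to $e^{-(z-\Delta)^2/2}$ and $e^{-(z+\Delta)^2/2}$ on $z>0$. Their ratio is nondecreasing, so the first law stochastically dominates the second. Give both pairs the same sum, and couple their absolute differences monotonically.

*PL process.* The variable $e^{-U_x}$ is exponential with rate $w_x=e^{\mu_x}$. Let $Z,Z'$ be independent exponentials with rates $w_a+w_b$ and $1$. By memorylessness, the two conditional laws of $(e^{-U_a},e^{-U_b})$ are those of $(Z,\,Z+Z'/w_b)$ and $(Z+Z'/w_a,\,Z)$. Since $w_a\ge w_b$, this coupling works. ∎

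*Proof of Theorem 5.1.* Let $p=\Pr[U_b>U_a]\le\frac12$. Independently for each voter, draw the two pairs of Lemma 5.2 and the utilities of the other alternatives. For $I\subseteq[N]$, let $\pi^I$ be the profile in which voters in $I$ use $(\alpha',\beta')$ and the others use $(\alpha,\beta)$. If $I$ contains each voter independently with probability $p$, then $\pi^I$ is distributed as $\hat\pi$.

Condition on all the utilities, and let $\mathcal F$ consist of the sets $I$ with $b\in f(\pi^I)$ and $a\notin f(\pi^I)$. It suffices to show that no $I,J\in\mathcal F$, equal or not, are disjoint.

Suppose they are, and let $\tilde\pi$ be $\pi^J$ with $a$ and $b$ exchanged. By neutrality, $a\in f(\tilde\pi)$. In passing from $\pi^I$ to $\tilde\pi$, the utilities of $(a,b)$ change as follows:
$$(\alpha',\beta')\to(\beta,\alpha)\ \text{ on }I,\qquad(\alpha,\beta)\to(\beta',\alpha')\ \text{ on }J,\qquad(\alpha,\beta)\to(\beta,\alpha)\ \text{ elsewhere}.$$
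In every case the utility of $b$ weakly rises and that of $a$ weakly falls. So $\tilde\pi$ is reached by pushing $b$ upwards and then pushing $a$ downwards, with intermediate ties broken in a fixed order.

By monotonicity, $a$ is rejected after the first step. It is also rejected after the second, since otherwise pushing it back upwards would keep it selected. This contradicts $a\in f(\tilde\pi)$. ∎

### 5.2 Panel Rules

The bound in Theorem 5.1 does not improve as voters are added. We show that this is unavoidable below the factorial threshold. Say that a set of alternatives *leads by $\gamma$* if the mode utility of each member exceeds that of each nonmember by at least $\gamma$.

**Theorem 5.3.** *For all $M,\gamma>0$ there are $C$ and $m_0$ with the following property. Consider an $M$-bounded TM or PL process on $m\ge m_0$ alternatives in which a set $F$ of size $k$ leads by $\gamma$, where $2\le k\le m/\ln m$. Let $C\ln^2m\le N\le m!/C^m$, and put $\epsilon=m^{-(\ln m)/C}$.*

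1. *There is a polynomial-time admissible SCC $f$, depending only on $k$, such that for every $x\in F$,*
$$\big|\Pr[f(\hat\pi)=\{x\}]-\Pr_{\sigma\sim\Pi(F)}[\sigma(x)=1]\big|\le\epsilon.$$
2. *Suppose also that $k\ge m^{2/3}$ and that a pair $\{a,a'\}$ leads by $\gamma$. Then there is a polynomial-time admissible SCC $f$, not depending on $N$ or on the ballots, such that*
$$\Pr[\,a\in f(\hat\pi)\text{ or }a'\in f(\hat\pi)\,]\le\epsilon.$$

With $k=2$, part 1 shows that Theorem 5.1 is tight up to $\epsilon$. In part 2, the two best alternatives win with superpolynomially small probability, whereas a lottery that ignores the ballots gives each of them probability $1/m$.

Both parts use one family of rules. The *panel rule* has integer parameters $k\ge2$ and $q\ge1$, and a threshold $\theta\in\mathbb Q\cup\{\infty\}$. On a profile $\pi$ it proceeds in four steps.

**Step 1: Contenders.** For $F\subsetneq A$ of size $k$, put $D=A\setminus F$ and $T=\max_{y\in D}s^D_\pi(y)$. Call $F$ *clear* if $s^D_\pi(x)>T+k$ for all $x\in F$. Since
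$$s^D_\pi\le s_\pi\le s^D_\pi+k,\tag{4}$$
the members of a clear set have strictly higher Borda scores than all nonmembers. So at most one set is clear.

A member $x$ of the clear set is a *contender* if $s^D_\pi(x)>T+2k$. A contender is *strong* if also $s^D_\pi(x)>\theta$. If there are no contenders, return the Borda winners.

**Step 2: Panels.** For each ranking $\tau$ in the support of $\pi|_D$, the *view* from $\tau$ is the profile obtained from $\pi|_D$ by renaming each $y\in D$ as $\tau(y)$. Regard a view as a vector of weights, indexed by the rankings of $\{1,\dots,|D|\}$ in lexicographic order. Its first entry is then the weight of $\tau$ itself.

Sort the distinct views lexicographically. *Panel $j$* consists of the voters whose ranking of $D$ has the $j$th smallest view. It is empty if there are fewer than $j$ views.

**Step 3: Shortlist.** Arrange panels $1,\dots,q^2$ in a $q\times q$ grid. A *quorum* is a row together with a column. Let $S$ be the set of strong contenders. A contender $x$ *prevails* if, in some quorum, all panels are nonempty and all their voters rank $x$ above every member of $S\setminus\{x\}$. Any two quorums meet, so at most one member of $S$ prevails. Define the shortlist $L$ as follows.

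- (a) If $S=\emptyset$, then $L$ is the set of all contenders.
- (b) If $|S|=2$ and some contender outside $S$ prevails, then $L$ is the set of all such contenders.
- (c) If $|S|=3$ and some $x\in S$ prevails, then $L=\{x\}$.
- (d) Otherwise $L=S$.

**Step 4: Decision.** Return the plurality winners of panel 1, with ballots restricted to $L$.

On $N$ ballots there are at most $N$ views, each with at most $N$ nonzero entries. The only candidate for a clear set is found by sorting Borda scores. So the rule runs in polynomial time.

**Lemma 5.4.** *Every panel rule is admissible.*

*Proof.* The rule depends only on the anonymous profile, and no step depends on the names of the alternatives. For monotonicity, let $c$ win in $\pi$, and let $\pi'$ arise by pushing $c$ upwards.

**Case 1: $\pi$ has no contenders.** Then $c$ is a Borda winner of both profiles. If $\pi'$ has no contenders, we use the monotonicity of Borda count. If its only contender is $c$, the outcome is $\{c\}$.

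It remains to exclude a contender $x\ne c$ of $\pi'$. Suppose there is one, and let $F$ be the clear set of $\pi'$. It contains the Borda winner $c$. So $T$ and all scores $s^D(y)$ with $y\ne c$ are the same in both profiles. By (4),
$$s^D_\pi(c)\ge s_\pi(c)-k\ge s_\pi(x)-k\ge s^D_\pi(x)-k>T+k.$$
Thus $F$ is clear in $\pi$ and $x$ is a contender there, a contradiction.

**Case 2: $\pi$ has contenders.** Then $c\in L$. Pushing $c$ upwards preserves the clear set, the contenders and the panels. The set $S$ can change only by gaining $c$. We check that the new shortlist is $L$ or $\{c\}$.

- In (a), either $S$ stays empty or it becomes $\{c\}$.
- In (b), if $c$ does not become strong, the same contenders outside $S$ prevail. If it becomes strong, then $|S|=3$ and $c$ still prevails, so (c) gives $\{c\}$.
- In (c), $c$ still prevails.
- In (d), $S$ is unchanged and only $c$ can start to prevail. The shortlist stays $S$ or becomes $\{c\}$.

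If the shortlist becomes $\{c\}$, we are done. Otherwise we use the monotonicity of plurality. ∎

On a typical sample, each of the first few panels contains just one person.

**Lemma 5.5.** *Fix $D\subseteq A$ and let $N\ge\max(3,q^2)$. Suppose every ranking has probability at most $\eta/N$ under $\Pi(D)$. With probability at least $1-(q^2+1)\eta$, each of the first $q^2$ panels defined by $\hat\pi|_D$ is a single voter.*

*Proof.* Let $\tau_i=\sigma_i|_D$. Except with probability $q^2\eta$, each of $\tau_1,\dots,\tau_{q^2}$ occurs only once. Rankings that occur once have the smallest views. So it suffices to show that distinct rankings have distinct views, except with probability $\eta$.

If two distinct rankings share a view, some nonidentity permutation $\chi$ of $D$ preserves $\hat\pi|_D$. Such a permutation fixes no ranking, so $\chi\tau_1=\tau_j$ for some $j\ne1$.

Fix $j$, choose $\ell\notin\{1,j\}$, and condition on all $\tau_i$ with $i\ne\ell$. This determines $\chi$. At most one value of $\tau_\ell$ makes the profile $\chi$-invariant. Indeed, if two values did, the difference of their point masses would be invariant, and $\chi$ would fix both. So each $j$ contributes probability at most $\eta/N$. ∎

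*Proof of Theorem 5.3.* Let $D=A\setminus F$. In both parts we will have $q\le\ln m$.

Let $\mathcal E_1$ be the event that every $s^D_{\hat\pi}(x)$ is within $h\gamma m/8$ of its mean. By Hoeffding's inequality, it fails with probability at most $2me^{-N(h\gamma)^2/32}$, which is at most $m^{-\ln m}$ for large $C$. By Lemma 3.1, for large $m$ the means on $F$ exceed those on $D$ by at least $h\gamma m/2$. On $\mathcal E_1$, the actual scores therefore differ by at least $h\gamma m/4>2k$. So $F$ is clear and all its members are contenders.

Let $\mathcal E_2$ be the event that each of the first $q^2$ panels defined by $\hat\pi|_D$ is a single voter. Since $m!/|D|!\le m^k\le e^m$, Lemmas 3.1 and 5.5 apply with $\eta=(eK/C)^m\le e^{-m}$. So $\mathcal E_2$ fails with probability at most $(q^2+1)e^{-m}$.

The event $\mathcal E_2$ and the identities of the panelists depend only on the utilities of $D$. Conditioned on $\mathcal E_2$, the panelists' utilities for $F$ are therefore independent and have their original laws.

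*Part 1.* Take $q=1$ and $\theta=\infty$. On $\mathcal E_1\cap\mathcal E_2$, the rule returns the first panelist's favorite in $F$. The claim follows from the two failure bounds.

*Part 2.* By Lemma 3.1, the mean scores of $a$ and $a'$ exceed all other mean scores by at least $h\gamma m/2$. Choose a rational $\theta$ in this gap, more than $h\gamma m/8$ from both ends. Then $S=\{a,a'\}$ on $\mathcal E_1$. By clause (b), both $a$ and $a'$ lose as soon as another member of $F$ prevails.

Let $G(u)=\Pr[\xi>u]$ for a noise term $\xi$, and set
$$\Gamma=\max\big(e,\ 2\,\mathbb E\,G(\xi+M)^{-1/2}\big),\qquad q=\Big\lfloor\frac{\ln m}{16\ln\Gamma}\Big\rfloor.$$
The constant $\Gamma$ is finite. Indeed, as $u\to\infty$, the product $g(u)G(u+M)^{-1/2}$ is $e^{-u^2/2+O(u)}$ for TM and $O(e^{-u/2})$ for PL.

Condition on $\mathcal E_2$. Let $V_j=\max(U_a,U_{a'})$ for panelist $j$, and let $R=\prod_{j\le q^2}G(V_j)$. The $V_j$ are independent and $\mathbb E\,G(V_j)^{-1/2}\le\Gamma$. By Markov's inequality,
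$$\Pr\big[R^{2/q}<m^{-1/2}\big]=\Pr\big[R^{-1/2}>m^{q/8}\big]\le\Gamma^{q^2}m^{-q/8}\le m^{-q/16}.$$

Now fix the $V_j$. The product of the $G(V_j)$ along some row is at least $R^{1/q}$, and likewise along some column. So their product over some quorum is at least $R^{2/q}$. Mode utilities are nonnegative, so each $x\in F\setminus\{a,a'\}$ is ranked above both $a$ and $a'$ throughout this quorum with probability at least $R^{2/q}$. These events are independent across $x$. When $R^{2/q}\ge m^{-1/2}$, they all fail with probability at most $e^{-(k-2)/\sqrt m}$.

Altogether, $a$ or $a'$ is selected with probability at most
$$m^{-\ln m}+(q^2+1)e^{-m}+m^{-q/16}+e^{-(k-2)/\sqrt m}.$$
Since $k\ge m^{2/3}$, this is at most $\epsilon$ for large $C$ and $m$. ∎

The effect in part 1 already appears with few alternatives.

**Example 5.6.** Take $N=1{,}303{,}778$, the number of Moral Machine voters in [12]. Consider a TM process on 14 alternatives, with $\mu_a=1.5$, $\mu_b=1$, and mode utility $0$ on the set $D$ of the other twelve. Use the panel rule with $k=2$, $q=1$ and $\theta=\infty$.

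The mean of $s^D$ is $5.5$ on $D$, and at least $12\Phi(1)>10.09$ on $\{a,b\}$, where $\Phi$ is the standard normal distribution function. Except with probability $28e^{-1000}$, all scores are within $\frac14$ of their means, so $a$ and $b$ are the contenders. Lemma 5.5 applies with $\eta=N/12!<0.003$.

Hence $b$ is the unique winner with probability at least $\Phi(-\frac12)-0.007>0.30$, although 69% of the population prefers $a$ to $b$. By Theorem 5.1, no admissible rule makes $b$ the unique winner with probability above $0.309$.

## 6 Discussion

Anonymity, neutrality and monotonicity force the selection of the best alternative in a TM or PL population. On a sample from that population, they exclude no alternative until the sample is of roughly factorial size. This leaves the system of [12] intact, since it aggregates the model itself. But to claim that the people behind the model would reach the same decision under any reasonable rule, one needs a stronger notion of "reasonable."

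### 6.1 Limitations

Our rules are built to test the axioms, and we do not propose using them. The constants in Theorems 4.1 and 5.3 are large, and the threshold is located only up to factors exponential in $m$. We make no claim that penalized Borda can be computed efficiently. Theorem 5.3 also assumes a gap in the mode utilities, which part 1 of Theorem 4.1 does not need. We do not know whether a fixed admissible rule can require factorially many voters when all alternatives but the best have equal mode utility.

### 6.2 Extensions

The proof of part 1 of Theorem 4.1 uses only independence across voters and the bounds involving $K$ and $\lambda$. It therefore applies unchanged when each voter has a different $M$-bounded process, as in the learning step of [12].

Two questions remain. First, Theorem 5.1 is tight for an individual rival, but the smallest possible probability of selecting the best alternative is unknown. Can it be exponentially small in $m$? Second, which further axiom brings the threshold down? Condorcet consistency makes $O(\Delta^{-2}\log m)$ voters enough, by Hoeffding's inequality, but it excludes Borda count. It would be useful to find a natural axiom that keeps all the familiar rules and gives agreement with polynomially many voters.
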